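# WHEN DOES A ONE-SIDED STEP SIZE TEST SUFFICE FOR THE SUBGRADIENT EXTRAGRADIENT METHOD?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gibali's self-adaptive subgradient extragradient method accepts a step size $\alpha$ when $\alpha\langle \mathcal F(x)-\mathcal F(y),x-y\rangle\le\sigma\|x-y\|^2$, with a tolerance $\sigma\in(0,1)$. Its published convergence theorem fails for a rotation of the plane. We ask for which solvable problems in $\mathbb R^n$ the method is nevertheless correct. We prove that it converges for every convex quadratic objective, every closed convex set and every tolerance, although it is not Fejér-monotone. Next, consider the objectives built from a differentiable convex function $f$ by affine substitutions, positive combinations and linear terms. Some tolerance makes all bounded runs on these objectives converge if and only if the Bregman distance of $f$ has a positive symmetry coefficient $s$. For small $s$ the worst-case critical tolerance is $\exp(-\Theta(1/s))$. For bounded runs on affine mappings with sector angle $\theta$, the critical tolerance is asymptotic to $2\cos^2\theta$ as $\theta\to\pi/2$.

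**KEYWORDS:** Subgradient extragradient method; Variational inequality; Line search; Bregman distance; Sectorial matrix

**AMS Subject Classification:** 65K15, 90C25, 47H05.

## 1. INTRODUCTION

Let $C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be continuous. The Variational Inequality Problem (VIP) asks for $x^*\in C$ with
$$\langle\mathcal F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Its solution set is denoted by $\mathrm{SOL}(C,\mathcal F)$.

The extragradient method [1, 10] computes $y=P_C(x-\alpha\mathcal F(x))$ and then projects $x-\alpha\mathcal F(y)$ onto $C$. The Subgradient Extragradient Method (SEM) [4] uses a half-space for the second projection. Neither method increases the distance to a solution of a monotone problem, provided that $\alpha$ passes Khobotov's test [9]
$$\alpha\|\mathcal F(x)-\mathcal F(y)\|\le\sigma\|x-y\|,\qquad \sigma\in(0,1).\tag{1.2}$$
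Later adaptive methods, for example [5, 15, 17], also rely on local estimates of the Lipschitz constant. Solodov and Tseng [16] used the weaker, one-sided test
$$\alpha\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\le\sigma\|x-y\|^2,\tag{1.3}$$
and compensated by rescaling the second step. Gibali [7] combined (1.3) with the SEM without any rescaling, and stated convergence for continuous pseudo-monotone mappings. That statement is false (Remark 3.2). Still, (1.3) can accept far longer steps than (1.2) throughout a convergent run (Example 4.2), so it is natural to ask for which mappings the method of [7] is correct.

Call the tolerance $\sigma$ *safe* for a class of mappings if every bounded run of the method converges to a solution, on every solvable VIP with a mapping in the class. The *critical tolerance* is the supremum of the safe values. We prove the following.

* **Quadratic objectives.** If $\mathcal F$ is the gradient of a convex quadratic function and the VIP is solvable, then every run converges, for every $\sigma\in(0,1)$ (Corollary 3.11).
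* **A dichotomy for gradients.** The objectives generated by a differentiable convex function $f$ admit a safe tolerance if and only if $f$ has a positive symmetry coefficient $s$ (Corollary 3.14). The powers $|t|^p$, $p>1$, satisfy this condition. The logistic and Huber losses produce cycles for every tolerance. As $s\to0$, the worst-case critical tolerance is $\exp(-\Theta(1/s))$ (Theorem 3.15).
* **Affine mappings.** For sector angle $\theta$, the tolerance is safe if $\sigma(1+\sigma)<2\cos^2\theta$, and unsafe if $\sigma(\tan^2\theta-2)>2$ (Theorems 3.12 and 3.16). Both thresholds are asymptotic to $2\cos^2\theta$ as $\theta\to\pi/2$.

The sufficiency in the dichotomy comes from a theorem for continuous monotone mappings that satisfy a three-point inequality (Theorem 3.9). It needs neither a potential nor Lipschitz continuity. None of the thresholds involves a condition number or the dimension.

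To our knowledge, convergence of the unscaled method under (1.3) alone has not been established before, even for quadratic programs. The extragradient method for minimization is studied in [11], with step sizes limited by the Lipschitz constant. We borrow the forward-backward envelope from [13] and the symmetry coefficient from [2]. Positivity of that coefficient, and the power growth it implies, are known from the engulfing property in Monge–Ampère theory [6]. Our three-point inequality is a relative of angle-boundedness [3]. For cycles as counterexamples to first-order methods, see [8].

Section 2 introduces the classes of mappings. Section 3 states the algorithm, proves the convergence theorems and constructs the cycles. Section 4 contains examples.

## 2. PRELIMINARIES

The metric projection satisfies
$$\langle x-P_C(x),z-P_C(x)\rangle\le0\quad\text{for all }x\in\mathbb R^n,\ z\in C.\tag{2.1}$$
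Hence it is firmly non-expansive: $\|P_C(x)-P_C(y)\|^2\le\langle P_C(x)-P_C(y),x-y\rangle$. We write
$$\rho(x,y):=\langle\mathcal F(x)-\mathcal F(y),x-y\rangle .$$
The Bregman distance of a differentiable convex function $f$ is
$$D(x,y)=D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$
If $\mathcal F=\nabla f$, then $\rho(x,y)=D(x,y)+D(y,x)$.

**Definition 2.1.** (i) The *symmetry coefficient* $s(f)$ is the largest $s\in[0,1]$ such that $D(y,x)\ge sD(x,y)$ for all $x,y$.

(ii) For a differentiable convex $f:\mathbb R^m\to\mathbb R$, the family $\mathcal A(f)$ of *objectives generated by* $f$ consists of all finite sums
$$g(x)=\sum_i c_if(B_ix+b_i)+\langle q,x\rangle,\qquad c_i>0,$$
in any dimension, with arbitrary matrices $B_i$ and vectors $b_i,q$. Bregman distances add, so $s(g)\ge s(f)$.

(iii) Let $M=A+S$, with $A$ symmetric positive semidefinite and $S$ skew-symmetric, and put $|u|_A:=\langle Au,u\rangle^{1/2}$. The matrix $M$ is *$\theta$-sectorial*, $0\le\theta<\pi/2$, if
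$$|\langle Su,v\rangle|\le\tan\theta\,|u|_A|v|_A\quad\text{for all }u,v.$$
Equivalently, its complex numerical range lies in the sector $|\arg\zeta|\le\theta$.

(iv) The mapping $\mathcal F$ has the *three-point property* with constant $K>0$ if, for all $x,y,z$,
$$\langle\mathcal F(x)-\mathcal F(y),z-y\rangle\le\min\Big\{K\rho(x,y)+\tfrac14\rho(z,y),\ \tfrac14\rho(x,y)+K\rho(z,y)\Big\}.\tag{2.2}$$

Taking $z=y$ in (2.2) shows that $\mathcal F$ is monotone. The property is preserved, with the same $K$, by positive combinations and by passing to $B^T\mathcal F(Bx+b)+q$.

**Lemma 2.2.** *(i) If $M$ is $\theta$-sectorial, then*
$$|\langle Mu,v\rangle|\le|u|_A|v|_A/\cos\theta,\tag{2.3}$$
*and $x\mapsto Mx+q$ satisfies (2.2) with $K=1/\cos^2\theta$.*

*(ii) If $s=s(f)>0$, then $\nabla f$ satisfies (2.2) with $K=4^{1/s}$.*

*Proof.* (i) The matrix $S$ vanishes on $\ker A$. Thus $M=A^{1/2}(I+S_0)A^{1/2}$ with $S_0$ skew-symmetric and $\|S_0\|\le\tan\theta$. The identity $\|(I+S_0)v\|^2=\|v\|^2+\|S_0v\|^2$ gives (2.3). Then (2.2) follows from $\rho(x,y)=|x-y|_A^2$ and $ab\le a^2+b^2/4$.

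(ii) Fix $y$ and let $\varphi(v):=D(y+v,y)$. Then
$$(1+s)\varphi(v)\le\langle\nabla\varphi(v),v\rangle=\rho(y+v,y)\le(1+1/s)\varphi(v).$$
Differentiation shows that, for $t>0$,
$$t^{-1-s}\varphi(tv)\ \text{ is non-decreasing and }\ t^{-1-1/s}\varphi(tv)\ \text{ is non-increasing.}\tag{2.4}$$
Put $u=x-y$ and $w=z-y$. Since $\varphi$ is convex and non-negative,
$$t\langle\nabla\varphi(u),w\rangle\le\varphi(tw)-\varphi(u)+\langle\nabla\varphi(u),u\rangle\le\varphi(tw)+\rho(x,y).$$
Take $t=4^{-1/s}$ and then $t=4$, and use (2.4) together with $\varphi(w)\le\rho(z,y)$. □

The following rough estimate is enough for us; see [12] for precise ones.

**Lemma 2.3.** *For $p\ge2$ we have $s(|t|^{p/(p-1)})=s(|t|^p)\ge1/(11p)$.*

*Proof.* Let $f(t)=|t|^p$, $l=|a-b|>0$ and $R=\max\{|a|,|b|\}$. By Taylor's formula, $D(a,b)/\rho(a,b)$ is the mean of $|t-a|/l$ under the probability density proportional to $|t|^{p-2}$ on the segment joining $a$ and $b$.

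Consider the subinterval of length $l/(2p)\le R/p$ next to an endpoint of modulus $R$. On it, $|t|^{p-2}\ge R^{p-2}/e$. So the density is everywhere at most $2ep/l$, and the mean is at least $1/(4ep)>1/(11p)$. The equality in the lemma follows from the identity $D_{f^*}(f'(b),f'(a))=D_f(a,b)$ for the conjugate $f^*$. □

We also use the deterministic case of the Robbins–Siegmund lemma [14].

**Lemma 2.4.** *Let $V_k,b_k,c_k\ge0$ satisfy $\sum_k b_k<\infty$ and $V_{k+1}\le V_k-c_k+b_k(1+V_k)$. Then $\{V_k\}$ converges and $\sum_k c_k<\infty$.*

## 3. THE ALGORITHM

The following is [7, Algorithm 3.1], with $\sigma$ in place of $1-\varepsilon$.

**Algorithm 3.1. The SEM with the one-sided test**

**Step 0:** Take $x^0\in\mathbb R^n$, $\alpha_{-1}>0$ and $\sigma,\beta\in(0,1)$.

**Step 1:** Let $\alpha_k$ be the first of $\alpha_{k-1},\beta\alpha_{k-1},\beta^2\alpha_{k-1},\dots$ for which $y^k=P_C(x^k-\alpha_k\mathcal F(x^k))$ satisfies
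$$\alpha_k\,\rho(x^k,y^k)\le\sigma\|x^k-y^k\|^2.\tag{3.1}$$

**Step 2:** With $a^k=x^k-\alpha_k\mathcal F(x^k)-y^k$ and $T_k=\{z\mid\langle a^k,z-y^k\rangle\le0\}$, put
$$x^{k+1}=P_{T_k}(x^k-\alpha_k\mathcal F(y^k)).$$
Increase $k$ and go to Step 1.

If $x^k=y^k$, then $x^k$ is a solution and the iteration stays there, so we omit the stopping rule. A run is *bounded* if $\{x^k\}$ is bounded.

**Remark 3.2.** Let $C=\mathbb R^2$ and let $\mathcal F$ be the rotation by $\pi/2$. Then $\rho\equiv0$, so $\alpha_k=\alpha:=\alpha_{-1}$ for all $k$, and
$$\|x^{k+1}\|^2=(1-\alpha^2+\alpha^4)\|x^k\|^2.$$
The run diverges if $\alpha>1$ and $x^0\ne0$, contrary to [7, Theorem 3.11]. The proof there needs a bound of the form (1.2), which (3.1) does not give.

Our convergence results refer to the following conditions.

**Condition 3.3.** *The VIP has a solution.*

**Condition 3.4.** *$\mathcal F$ is continuous.*

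**Condition 3.5.** *Either $\|\mathcal F(x)\|\le c(1+\|x\|)$ for some $c$ and all $x$, or the run is bounded.*

### 3.1. Convergence of the algorithm

Conditions 3.3 and 3.4 are in force throughout this subsection. We put
$$u^k:=x^k-y^k,\qquad w^k:=x^{k+1}-y^k.$$

**Lemma 3.6.** *Let $z^j\to\hat z$ and $t_j\to0$, and suppose that the test in Step 1 rejects the step size $t_j>0$ at $z^j$. Then $\hat z\in\mathrm{SOL}(C,\mathcal F)$. In particular, Step 1 terminates.*

*Proof.* The points $p^j=P_C(z^j-t_j\mathcal F(z^j))$ are bounded, and rejection gives
$$\sigma\|z^j-p^j\|<t_j\|\mathcal F(z^j)-\mathcal F(p^j)\|.$$
Hence $p^j\to\hat z\in C$, and then $(z^j-p^j)/t_j\to0$ by continuity. By (2.1),
$$\langle\mathcal F(z^j),z-p^j\rangle\ge\langle z^j-p^j,z-p^j\rangle/t_j\quad\text{for all }z\in C.$$
In the limit, $\hat z$ solves (1.1). If Step 1 did not terminate, $x^k$ would therefore be a solution. But every step size is accepted at a solution. □

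**Lemma 3.7.** *If $u^k\to0$ and $\{\|x^k-x^*\|\}$ converges for every solution $x^*$, then $\{x^k\}$ and $\{y^k\}$ converge to the same solution.*

*Proof.* The sequence $\{x^k\}$ is bounded, and it suffices to find one cluster point that is a solution. If $\alpha_k\to\alpha>0$, every cluster point satisfies $\hat x=P_C(\hat x-\alpha\mathcal F(\hat x))$ and is a solution. If $\alpha_k\to0$, then $\alpha_k/\beta$ is rejected at $x^k$ for infinitely many $k$. Lemma 3.6 applies along a subsequence of these indices. □

**Lemma 3.8.** *For all $k\ge0$, $z\in C$ and $x^*\in\mathrm{SOL}(C,\mathcal F)$,*
$$\langle u^k-w^k,z-y^k\rangle\le\alpha_k\langle\mathcal F(y^k),z-y^k\rangle,\tag{3.2}$$
$$\|w^k\|^2\le\alpha_k\langle\mathcal F(x^k)-\mathcal F(y^k),w^k\rangle,\tag{3.3}$$
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\|u^k\|^2+\|w^k\|^2-2\alpha_k\langle\mathcal F(y^k),y^k-x^*\rangle.\tag{3.4}$$
*Under Condition 3.5 there is a constant $B$, independent of $k$, such that*
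$$\|\mathcal F(x^k)-\mathcal F(y^k)\|^2+|\rho(x^{k+1},y^k)|\le B(1+\|x^k-x^*\|^2).\tag{3.5}$$

*Proof.* Projecting onto $T_k$ subtracts a non-negative multiple of $a^k$. Thus $u^k-w^k-\alpha_k\mathcal F(y^k)=\lambda a^k$ with $\lambda\ge0$, and (2.1) gives (3.2).

Since $y^k=P_{T_k}(x^k-\alpha_k\mathcal F(x^k))$, firm non-expansiveness of $P_{T_k}$ gives (3.3). Inequality (3.4) follows from (3.2) and the identity
$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2=\|w^k\|^2-\|u^k\|^2+2\langle u^k-w^k,x^*-y^k\rangle .$$

For a bounded run, (3.5) follows from continuity. Suppose instead that $\mathcal F$ has linear growth. Both projections are non-expansive and fix $x^*$, and $\alpha_k\le\alpha_{-1}$. Hence $x^k,y^k,x^{k+1}$ and their images under $\mathcal F$ have norms $O(1+\|x^k-x^*\|)$, which gives (3.5). □

Under (1.2) we would have $\|w^k\|\le\sigma\|u^k\|$. Under (3.1), $\|w^k\|$ can be much larger than $\|u^k\|$. The next three proofs control it by using the test at the *following* iteration.

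**Theorem 3.9.** *Assume Conditions 3.3–3.5, and let $\mathcal F$ have the three-point property with constant $K$. If $\sigma<1/(8K)$, then $\sum_k\|x^k-y^k\|^2<\infty$, and $\{x^k\}$ and $\{y^k\}$ converge to the same solution.*

*Proof.* Fix a solution $x^*$ and define
$$V_k:=\|x^k-x^*\|^2-K\sigma\|u^k\|^2.$$
By (1.1), $\langle\mathcal F(y^k),y^k-x^*\rangle\ge\rho(y^k,x^*)\ge0$. Hence (2.1), (2.2) and (3.1) give
$$\begin{aligned}\langle u^k,y^k-x^*\rangle&\ge\alpha_k\langle\mathcal F(x^k),y^k-x^*\rangle\\&\ge\alpha_k\rho(y^k,x^*)-\alpha_k\langle\mathcal F(x^k)-\mathcal F(y^k),x^*-y^k\rangle\ge-K\sigma\|u^k\|^2.\end{aligned}$$
Therefore $\|x^k-x^*\|^2\ge(1-2K\sigma)\|u^k\|^2\ge\frac34\|u^k\|^2$, and
$$V_k\ge\tfrac56\|x^k-x^*\|^2.\tag{3.6}$$
We distinguish two cases.

(i) Suppose that $\alpha_{k+1}=\alpha_k=\alpha$, and let $e=y^{k+1}-y^k=w^k-u^{k+1}$. By (2.1) at iteration $k+1$, $\alpha\langle\mathcal F(x^{k+1}),e\rangle\le\langle u^{k+1},e\rangle$. Combining this with (3.2) for $z=y^{k+1}$, we get
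$$\begin{aligned}\alpha\langle\mathcal F(x^{k+1})-\mathcal F(y^k),e\rangle&\le\langle u^{k+1}+w^k-u^k,\ w^k-u^{k+1}\rangle\\&=\|w^k\|^2-\|u^{k+1}\|^2-\langle u^k,w^k\rangle+\langle u^k,u^{k+1}\rangle\\&\le2\|w^k\|^2+\tfrac12\|u^k\|^2.\end{aligned}$$
The second bound in (2.2) for the triple $(y^k,x^{k+1},y^{k+1})$, together with the test at iteration $k+1$, gives
$$\alpha\langle\mathcal F(x^{k+1})-\mathcal F(y^k),u^{k+1}\rangle\le\tfrac14\alpha\rho(x^{k+1},y^k)+K\sigma\|u^{k+1}\|^2.$$
The two left-hand sides add up to $\alpha\rho(x^{k+1},y^k)$, so
$$\tfrac34\alpha\rho(x^{k+1},y^k)\le2\|w^k\|^2+\tfrac12\|u^k\|^2+K\sigma\|u^{k+1}\|^2.$$
On the other hand, (3.3), the first bound in (2.2) and (3.1) give
$$\|w^k\|^2\le K\sigma\|u^k\|^2+\tfrac14\alpha\rho(x^{k+1},y^k).$$
Eliminating $\rho(x^{k+1},y^k)$ yields
$$\|w^k\|^2\le(\tfrac12+3K\sigma)\|u^k\|^2+K\sigma\|u^{k+1}\|^2.$$
By (3.4), $V_{k+1}\le V_k-(\frac12-4K\sigma)\|u^k\|^2$.

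(ii) Suppose that $\alpha_{k+1}\le\beta\alpha_k$. Then $\alpha_k^2\le\alpha_{-1}(\alpha_k-\alpha_{k+1})/(1-\beta)$. By (3.3), (3.5) and (3.6),
$$\|w^k\|^2\le\alpha_k^2\|\mathcal F(x^k)-\mathcal F(y^k)\|^2\le B'(\alpha_k-\alpha_{k+1})(1+V_k)$$
for a constant $B'$. Also, (3.4) gives $V_{k+1}\le V_k-(1-K\sigma)\|u^k\|^2+\|w^k\|^2$.

In both cases
$$V_{k+1}\le V_k-(\tfrac12-4K\sigma)\|u^k\|^2+B'(\alpha_k-\alpha_{k+1})(1+V_k).$$
By Lemma 2.4, $\sum_k\|u^k\|^2<\infty$ and $\{V_k\}$ converges. Hence $\{\|x^k-x^*\|\}$ converges, and Lemma 3.7 applies. □

When the Bregman distance is nearly symmetric, another Lyapunov function gives a much larger range of tolerances.

**Theorem 3.10.** *Assume Conditions 3.3–3.5, and let $\mathcal F=\nabla f$ with $f$ convex and $s=s(f)>1/2$. If $\sigma<s$, then $\{x^k\}$ and $\{y^k\}$ converge to the same solution. Moreover, with $f^*=\min_Cf$,*
$$\sum_k\Big(\|x^k-y^k\|^2+\alpha_k\big(f(y^k)-f^*\big)\Big)<\infty.$$

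*Proof.* Consider the rescaled forward-backward envelope
$$E_k:=\min_{y\in C}\Big\{\alpha_k\big(f(y)-f^*-D(y,x^k)\big)+\tfrac12\|y-x^k\|^2\Big\}.$$
The function $f-D(\cdot,x^k)$ is the linearization of $f$ at $x^k$, so the minimum is attained at $y^k$. By (3.1),
$$(1+s)\alpha_kD(y^k,x^k)\le\alpha_k\rho(x^k,y^k)\le\sigma\|u^k\|^2.\tag{3.7}$$
Since $\sigma/(1+s)<1/2$, it follows that
$$0\le E_k\le\alpha_k(f(y^k)-f^*)+\tfrac12\|u^k\|^2.\tag{3.8}$$
Use $y^k$ as a competitor in $E_{k+1}$. As $\alpha_{k+1}\le\alpha_k$, we obtain
$$E_{k+1}-E_k\le\tfrac12(\|w^k\|^2-\|u^k\|^2)+\alpha_kD(y^k,x^k)-\alpha_kD(y^k,x^{k+1})+r_k,\tag{3.9}$$
where $r_k=(\alpha_k-\alpha_{k+1})D(y^k,x^{k+1})$.

Next, we have the identity
$$\langle\mathcal F(x^k)-\mathcal F(y^k),w^k\rangle=D(x^{k+1},y^k)+D(y^k,x^k)-D(x^{k+1},x^k).$$
Together with (3.3) and the definition of $s$, it gives
$$s\|w^k\|^2\le\alpha_kD(y^k,x^{k+1})+s\alpha_kD(y^k,x^k).\tag{3.10}$$

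Fix a solution $x^*$ and let $V_k:=(s-\frac12)\|x^k-x^*\|^2+E_k$. Add $s-\frac12$ times (3.4) to (3.9). Using (3.10), (3.7) and the convexity of $f$, we find
$$V_{k+1}\le V_k-(s-\sigma)\|u^k\|^2-(2s-1)\alpha_k(f(y^k)-f^*)+r_k.$$
By (3.5) and (3.8), $r_k\le B'(\alpha_k-\alpha_{k+1})(1+V_k)$ for a constant $B'$. Lemma 2.4 gives the stated summability and the convergence of $\{V_k\}$. By (3.8), $E_k\to0$. Hence $\{\|x^k-x^*\|\}$ converges, and Lemma 3.7 applies. □

**Corollary 3.11.** *Let $f$ be a convex quadratic function that attains its minimum on $C$, and let $\mathcal F=\nabla f$. For every choice in Step 0, $\{x^k\}$ and $\{y^k\}$ converge to the same minimizer, and $\sum_k(f(y^k)-f^*)<\infty$.*

*Proof.* Here $s(f)=1$ and $\mathcal F$ is Lipschitz continuous. So Condition 3.5 holds and $\inf_k\alpha_k>0$. □

For affine mappings that are not gradients, the constant in Theorem 3.9 can be improved to one that is asymptotically exact.

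**Theorem 3.12.** *Let $\mathcal F(x)=Mx+q$ with $M$ $\theta$-sectorial. Assume that Condition 3.3 holds and that $\{y^k\}$ is bounded; both are automatic if $C$ is compact. If*
$$\sigma(1+\sigma)<2\cos^2\theta,$$
*then $\{x^k\}$ and $\{y^k\}$ converge to the same solution.*

*Proof.* Since $\mathcal F$ is Lipschitz continuous, the step size is reduced only finitely often. We may therefore assume that $\alpha_k=\alpha$ for all $k$. Let $\sigma_0>0$ solve $\sigma_0(1+\sigma_0)=2\cos^2\theta$, and put $\gamma=\sigma/\sigma_0<1$.

Fix a solution $x^*$ and let $z^k=y^k-x^*$. From $w^k=u^{k+1}+z^{k+1}-z^k$ we get
$$\langle Mu^k,w^k\rangle=J_k+\langle Mu^{k+1},z^{k+1}\rangle-\langle Mu^k,z^k\rangle,\tag{3.11}$$
where
$$J_k=\langle Mu^k,u^{k+1}\rangle-\langle M(u^{k+1}-u^k),z^{k+1}\rangle.$$
Let $P=|u^{k+1}+u^k|_A$ and $Q=|u^{k+1}-u^k|_A$. Then $\langle Au^k,u^{k+1}\rangle=(P^2-Q^2)/4$, and
$$\langle Su^k,u^{k+1}\rangle=\tfrac12\langle S(u^{k+1}+u^k),u^{k+1}-u^k\rangle\le\tfrac12PQ\tan\theta.$$
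By (2.3), the last term of $J_k$ is at most $Q^2/(8\cos^2\theta)+2|z^{k+1}|_A^2$. Thus
$$J_k\le\frac14\Big[P^2+2PQ\tan\theta+\Big(\frac1{2\cos^2\theta}-1\Big)Q^2\Big]+2|z^{k+1}|_A^2.$$
The quadratic form in brackets has trace $1/(2\cos^2\theta)$ and determinant $-1/(2\cos^2\theta)$, so its largest eigenvalue is $1/\sigma_0$. Since $P^2+Q^2=2|u^k|_A^2+2|u^{k+1}|_A^2$, the tests at iterations $k$ and $k+1$ give
$$\alpha J_k\le\tfrac\gamma2\big(\|u^k\|^2+\|u^{k+1}\|^2\big)+2\alpha|z^{k+1}|_A^2.\tag{3.12}$$

Define
$$V_k:=\|x^k-x^*\|^2-\tfrac\gamma2\|u^k\|^2-\alpha\langle Mu^k,z^k\rangle-2\alpha|z^k|_A^2.$$
Combining (3.3), (3.4), (3.11) and (3.12) with $\langle\mathcal F(y^k),z^k\rangle\ge|z^k|_A^2$, we obtain
$$V_{k+1}\le V_k-(1-\gamma)\|u^k\|^2.$$
As $x^k-x^*=u^k+z^k$ and $\{z^k\}$ is bounded, $V_k\ge\frac12\|u^k\|^2-B'(1+\|u^k\|)$ for a constant $B'$. So $\{V_k\}$ is bounded below, and $\sum_k\|u^k\|^2<\infty$. By (3.3), also $\sum_k\|w^k\|^2<\infty$. Now (3.4) and Lemma 2.4 show that $\{\|x^k-x^*\|\}$ converges, and Lemma 3.7 applies. □

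### 3.2. Cycles and sharpness of the conditions

By a *2-cycle* we mean a run with constant step size in which $x^{k+2}=x^k\ne x^{k+1}$ for all $k$ and no $y^k$ is a solution.

Both planar constructions use the following observation. Let $C=\mathbb R^2$ and $\mathcal F=\nabla g$, where $g$ is even in its first variable. Suppose that $x_1\ne0$ and
$$\alpha\nabla g(x)=x-y,\qquad\alpha\nabla g(y)=(2x_1,0),\qquad\alpha\rho(x,y)\le\sigma\|x-y\|^2.\tag{3.13}$$
The run with $x^0=x$ and $\alpha_{-1}=\alpha$ then has $x^1=(-x_1,x_2)$. By symmetry, it is a 2-cycle.

**Theorem 3.13.** *Let $f$ be differentiable and convex, and let $72\,s(f)<\sigma<1$. Then there is $g\in\mathcal A(f)$ on $\mathbb R^2$ that has a minimizer and for which Algorithm 3.1, with $C=\mathbb R^2$ and $\mathcal F=\nabla g$, has a 2-cycle.*

*Proof.* Put $\delta=\sigma/72$, and choose $a,b$ with $D_f(a,b)<\delta D_f(b,a)$. The convex function
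$$\varphi(t):=\frac{f(a+t(b-a))-t\langle\nabla f(a),b-a\rangle}{D_f(a,b)+D_f(b,a)}$$
satisfies $\varphi'(0)=0$, $\varphi'(1)=1$ and $\int_0^1(1-\varphi')<\delta$. Consequently
$$0\le1-\varphi'(t)\le\delta/t\quad\text{for }0<t\le1.$$
Let $m=\varphi'(1/2)\in[1-2\delta,1]$, and consider the equation
$$(\tfrac12-\tau)m=2(1-\tau)(1-\varphi'(\tau)).\tag{3.14}$$
At $\tau=0$ the left side is the smaller one. At $\tau=8\delta<1/9$ the left side exceeds $1/4$, while the right side does not. So there is a root $\tau\in(0,8\delta)$, and (3.14) shows that $\varphi'(\tau)\ge3/4$.

Define
$$\alpha=\frac{1/2+\tau}{2(\varphi'(\tau)+1-m)}<\frac12,\qquad\kappa=\Big(\frac{1-\tau}{\alpha m}\Big)^{1/2},$$
$$g(z)=\varphi(z_2-\kappa z_1)+\varphi(z_2+\kappa z_1)-mz_2.$$
The function $g$ belongs to $\mathcal A(f)$ and is even in $z_1$. It is minimized at $(0,t)$ whenever $\varphi'(t)=m/2$, and such a $t$ exists in $(0,1)$.

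At the points $x=\big(\frac{1-\tau}{2\kappa},\frac{1+\tau}2\big)$ and $y=\big(\frac1{4\kappa},\frac14\big)$, the arguments of $\varphi$ are $(\tau,1)$ and $(0,\frac12)$, respectively. Hence
$$\nabla g(x)=\big(\kappa(1-\varphi'(\tau)),\ \varphi'(\tau)+1-m\big),\qquad\nabla g(y)=(\kappa m,0).$$
The two equalities in (3.13) follow from (3.14) and the definitions of $\alpha$ and $\kappa$. Finally, since $x_2-y_2\ge1/4$,
$$\alpha\rho(x,y)=\alpha\Big(\tau\varphi'(\tau)+\frac{1-m}2\Big)\le\frac{9\delta}2=\frac\sigma{16}\le\sigma\|x-y\|^2.\qquad\square$$

**Corollary 3.14.** *Let $f:\mathbb R^m\to\mathbb R$ be differentiable and convex. The class $\{\nabla g\mid g\in\mathcal A(f)\}$ has a safe tolerance if and only if $s(f)>0$. In that case every $\sigma<4^{-1/s(f)}/8$ is safe. If, in addition, $\nabla f$ has at most linear growth, then for these $\sigma$ every run on a solvable problem in the class converges to a solution.*

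*Proof.* Combine Lemma 2.2(ii) with Theorems 3.9 and 3.13. □

The exponential dependence on $1/s(f)$ cannot be removed.

**Theorem 3.15.** *For every sufficiently large even $p$ there is a coercive, differentiable, convex $g:\mathbb R^2\to\mathbb R$ with $s(g)\ge1/(460p)$, such that Algorithm 3.1 with $C=\mathbb R^2$ and $\mathcal F=\nabla g$ has a 2-cycle for every $\sigma\ge0.95^p$. Consequently, the critical tolerance of $\{\nabla f\mid s(f)\ge s\}$ is $\exp(-\Theta(1/s))$ as $s\to0$.*

*Proof.* Let $N(z)=z_1^p+z_2^p$ and $H=\psi\circ N$, where
$$\psi'(r)=8+7\operatorname{sgn}(r-1)\,|r-1|^{1/p}\ge1\qquad(r\ge0).$$
The function $H$ is convex and differentiable.

(i) We first estimate $s(H)$. With $r=N(z)$ and $r'=N(z')$,
$$D_H(z,z')=D_\psi(r,r')+\psi'(r')D_N(z,z').\tag{3.15}$$
By Lemma 2.3, the first term is at most $11(p+1)D_H(z',z)$. If $\psi'(r')\le40\psi'(r)$, the same lemma bounds the second term by $440p\,D_H(z',z)$.

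Suppose instead that $\psi'(r')>40\psi'(r)$. Then $r'>3$, so $r'/2-1\ge(r'-1)/4$ and $\psi'(r'/2)\ge\psi'(r')/2$. It follows that $r<r'/2$ and
$$D_H(z',z)\ge D_\psi(r',r)\ge\int_{r'/2}^{r'}(\psi'(t)-\psi'(r))\,dt\ge\tfrac15r'\psi'(r').$$
Hölder's inequality gives $D_N(z,z')\le2pr'$. So the second term in (3.15) is at most $10p\,D_H(z',z)$. Together, the two cases give $s(H)\ge1/(460p)$.

(ii) We now construct the cycle. Let $b=(1-2^{-p})^{1/p}$. Then
$$\tfrac1p\nabla H(b,\tfrac12)=(h_1,h_2):=(8b^{p-1},\,2^{4-p}),\qquad\tfrac1p\nabla H(a,0)=(G(a),0),$$
where $G(a)=\psi'(a^p)a^{p-1}$. For $a>0$ with $1-0.9^p\le a^p\le1$, consider the equation
$$2aG(a)=(a-b+\tfrac12)(h_1-h_2).\tag{3.16}$$
As $p\to\infty$, the right side tends to $4$ uniformly on this interval. The left side is below $3.4$ at the left endpoint and equals $16$ at the right one. For large $p$ we can therefore fix a root $a$, and then $G(a)\to2$.

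Put
$$q=h_1+h_2,\qquad\alpha=\frac{b-a+1/2}{2(q-G(a))},\qquad\kappa=\Big(\frac a{\alpha(h_1-h_2)}\Big)^{1/2},$$
$$g(z)=\tfrac1pH(z_2+\kappa z_1,\ z_2-\kappa z_1)-qz_2.$$
Then $\alpha\to1/24$. The function $g$ is coercive and even in $z_1$, and $s(g)\ge s(H)$.

At $x=\big(\frac a{2\kappa},\frac a2\big)$ and $y=\big(\frac{b-1/2}{2\kappa},\frac{b+1/2}2\big)$ we have
$$\nabla g(x)=(\kappa G(a),\,G(a)-q),\qquad\nabla g(y)=(\kappa(h_1-h_2),\,0).$$
The equalities in (3.13) follow from (3.16) and the definitions. Since $a,b\in[1-0.9^p,1]$,
$$\rho(x,y)=(G(a)-h_1)(a-b)+h_2/2=O(0.9^p),$$
while $|x_2-y_2|\to1/4$. So for large $p$ the inequality in (3.13) holds whenever $\sigma\ge0.95^p$.

For the last assertion, take $p$ to be the largest even integer not exceeding $1/(460s)$. The matching lower bound on the critical tolerance comes from Lemma 2.2(ii) and Theorem 3.9. □

**Theorem 3.16.** *Let $\sigma\in(0,1)$ and $\sigma(\tan^2\theta-2)>2$. Then there are an affine mapping on $\mathbb R^4$ with a $\theta$-sectorial matrix and a compact polytope $C$ for which Algorithm 3.1 has a 2-cycle.*

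*Proof.* Put $\mu=1+i\tan\theta$ and $b=(1/\sigma-1)^{1/2}$. On $\mathbb R^3=\mathbb C\times\mathbb R$, the linear map $M_0(\xi,r)=(\mu\xi,0)$ is $\theta$-sectorial. For $\lambda\ge1$ define
$$U=(1,b),\qquad X=\Big(\frac{\lambda-\mu}{2+(\lambda-1)\mu},\ \frac{\lambda b}2\Big),\qquad Y=X-U,\qquad\nu=U-M_0X.$$
Substitution shows that
$$2X=M_0Y+\lambda\nu.\tag{3.17}$$
At $\lambda=1$ we have
$$\langle\nu,Y\rangle=\tfrac14\tan^2\theta-1-\tfrac12b^2>0,\qquad\langle\nu,-X-Y\rangle=1,$$
where the inequality is our hypothesis. Fix $\lambda>1$ so close to $1$ that both inner products remain positive. Define $\omega>0$, $t_y$ and $t_x$ by
$$(\lambda-1)\omega^2=\langle\nu,-X-Y\rangle,\qquad t_y=\langle\nu,Y\rangle/\omega,\qquad t_x=t_y+(\lambda-1)\omega.$$

On $\mathbb R^3\times\mathbb R$, let $\mathcal F(Z,t)=(M_0Z,\lambda\omega)$. Let $C$ be the intersection of $\{(Z,t)\mid|\langle\nu,Z\rangle|\le\omega t\}$ with a cube $[-R,R]^4$ containing $y:=(Y,t_y)$. Start from $x^0=(X,t_x)$ with $\alpha_{-1}=1$.

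We have $x^0-\mathcal F(x^0)=y+(\nu,-\omega)$, and $(\nu,-\omega)$ is an outer normal to $C$ at $y$. So the first trial point is $y$. It is accepted, because
$$\rho(x^0,y)=1=\sigma(1+b^2)\le\sigma\|x^0-y\|^2.$$
By (3.17),
$$x^0-\mathcal F(y)=(-X,t_x)+\lambda(\nu,-\omega).$$
By the choice of $\omega$, the point $(-X,t_x)$ lies on the boundary of $T_0$. Hence $x^1=(-X,t_x)\ne x^0$.

The isometry $(Z,t)\mapsto(-Z,t)$ preserves $C$ and commutes with $\mathcal F$, so the run has period two. The points $y^k$ are not solutions, since $0\in C$ and $\langle\mathcal F(y^k),y^k\rangle\ge\lambda\omega t_y>0$. □

**Remark 3.17.** For $\tan\theta>2$, Theorems 3.12 and 3.16 place the critical tolerance of $\theta$-sectorial affine mappings between
$$\frac{\sqrt{1+8\cos^2\theta}-1}2\qquad\text{and}\qquad\frac{2\cos^2\theta}{1-3\cos^2\theta}.$$
It is therefore $2\cos^2\theta+O(\cos^4\theta)$ as $\theta\to\pi/2$. By Lemma 2.2(i), the order $1/K$ in Theorem 3.9 is also optimal: for $K>5$, the critical tolerance under (2.2) lies between $1/(8K)$ and $2/(K-3)$.

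## 4. EXAMPLES

**Example 4.1.** *The convergence in Corollary 3.11 need not be Fejér-monotone.* Let $C=\mathbb R^2$, $\mathcal F(x)=(x_1,Lx_2)$, $x^0=(1,L^{-3/2})$ and $\alpha_{-1}=\alpha=\sigma/2$. The first test reads $2\alpha\le\sigma(1+1/L)$, so it is passed. The second coordinate of $x^1$ is $(1-\alpha L+\alpha^2L^2)L^{-3/2}$, which tends to infinity with $L$. One accepted step can thus increase the distance to the solution by an arbitrarily large factor.

**Example 4.2.** *The one-sided test can be arbitrarily faster than (1.2).* For $L>1$, take $C=\{x\in\mathbb R^2\mid x_2\ge0\}$, $x^0=(1,0)$ and
$$\mathcal F(x)=(x_1+Lx_2,\ Lx_1+2L^2x_2+1).$$
This is the gradient of a strongly convex quadratic function, and the solution is $0$. For step sizes below $1$ we have $T_k=C$ and $x^{k+1}=(1-\alpha_k+\alpha_k^2)x^k$.

With $\sigma=\alpha_{-1}=1/2$, the test (3.1) is always passed, and the contraction factor is $3/4$ for every $L$. The test (1.2) forces $\alpha_k<1/L$, and hence a factor above $1-1/L$.

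**Example 4.3.** *Functions with a safe tolerance.* By Lemma 2.3 and Corollary 3.14, for $1<p\le2$ the algorithm solves every solvable problem $\min_{x\in C}\|Bx-b\|_p^p$, once $\sigma$ is below a bound depending only on $p$. For $p<2$ the gradient is in general not locally Lipschitz.

Convex polynomials of degree at most $p$ also share a safe tolerance. Indeed, along a segment their two Bregman distances have the form $\int_0^1t|h(t)|\,dt$ and $\int_0^1(1-t)|h(t)|\,dt$, where $h$ is a polynomial of degree at most $p-2$. These are equivalent norms of $h$.

**Example 4.4.** *Functions with no safe tolerance.* By (2.4), a non-affine differentiable convex function on $\mathbb R$ whose derivative is bounded on a half-line has symmetry coefficient $0$. So the logistic, Huber, exponential and squared hinge losses generate 2-cycles for every $\sigma\in(0,1)$.

Strong convexity and smoothness do not prevent this. Given $\sigma$, a pair $a,b$ with $D_f(a,b)<\frac{\sigma}{72}D_f(b,a)$ for $f(t)=\log(1+e^t)$ keeps this property when a small multiple of $t^2$ is added to $f$. Theorem 3.13 then gives a real-analytic, strongly convex function on $\mathbb R^2$, with Lipschitz gradient, on which the algorithm cycles.

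Our cycles use particular starting points, and we do not claim that they are attracting. We also leave open whether Condition 3.5 can be dropped from Theorems 3.9 and 3.10, and whether the boundedness assumption can be dropped from Theorem 3.12.
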